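\documentclass[a4paper]{article}

\usepackage[english]{babel}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage{enumerate}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{definition}[thm]{Definition}
\newtheorem{corol}[thm]{Corollary}

\newcommand{\B}{\bar{\mathbf{B}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\bb}{\mathfrak{b}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\co}{co}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\dens}{dens}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\epi}{epi}

\title{Uniform tangent sets and separability:\\ an independence theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Every separable Clarke tangent cone is generated by a uniform tangent set \cite{BRV}. We prove that it is consistent with ZFC that this characterizes separable Banach spaces. Namely, if all countable Fr\'echet $\alpha_1$-spaces are first countable, then every nonseparable Banach space contains a closed set with a Clarke tangent cone which no uniform tangent set generates. It is also consistent that all Clarke tangent cones are so generated in some Asplund space of density $\aleph_1$, but not in the Hilbert space of this density. For closed subspaces of $L^\infty[0,1]$, a similar independence result holds for the passage from Lagrange multipliers for uniform tangent sets to multipliers for the Clarke cones.
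\end{abstract}

\section{Introduction}

Krastanov and Ribarska \cite{KR17} derived a nonseparation theorem and necessary optimality conditions in infinite dimensions by means of uniform tangent sets. The multipliers found in this way (cf.\ also Theorem 3.4 in \cite{BRV}) are tested only against the chosen sets. They are normals in the sense of Clarke when these sets generate the Clarke tangent cones. Generating sets are needed in the transversality criterion of \cite[Proposition 3.14]{BKR} as well. Bivas, Ribarska and Valkov proved that a generating uniform tangent set exists whenever the cone is separable \cite[Lemma 2.9]{BRV}. One also exists for convex sets and for epi-Lipschitz sets \cite[Proposition 2.4 and Lemma 2.10]{BKR}.

Let us say that a Banach space has property (G) if all Clarke tangent cones to its closed subsets are generated by uniform tangent sets. This paper asks which Banach spaces have (G). We show that the answer may be ``exactly the separable ones'', and that ZFC does not even decide whether (G) depends only on the density of the space. All consistency statements are relative to the consistency of ZFC.

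In Section 2 the problem is translated into one about decreasing sequences of sublinear functionals. This gives a sufficient condition and two necessary conditions for (G), in terms of the bounding number $\bb$. A similar role of $\bb$ in the generation of Banach spaces was found by Avil\'es \cite{Av}.

Section 3 contains the main theorem. Assume that every countable Fr\'echet $\alpha_1$-space is first countable, which is consistent by a theorem of Dow and Stepr\=ans \cite{DS}. Then a Banach space has (G) if and only if it is separable. No further structure is required of the space. Biorthogonal systems cannot yield such a result: the assumption implies $\bb=\aleph_1$, and then there are nonseparable Banach spaces without uncountable biorthogonal systems \cite[Chapter 2]{To}.

In Section 4 we obtain a model of the continuum hypothesis in which Kunen's nonseparable Asplund space has (G), while no nonseparable Hilbert space has it. In another model a space of density greater than $\bb$ has (G).

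Section 5 is about the Lagrange multiplier rule. Suppose that a problem has a multiplier for each pair of uniform tangent sets, and ask whether it has one for the Clarke cones. We prove that ZFC does not decide whether the separable closed subspaces of $L^\infty[0,1]$ are the only ones in which the answer is always positive.

\section{Uniform tangent sets}

All Banach spaces are real, $\B$ denotes the closed unit ball, products carry the maximum norm, and $\N=\{1,2,\dots\}$. A set is \emph{total} if its linear span is dense. The cardinal $\bb$ is the least size of a family in $\N^\N$ which is not eventually dominated by a single function. It satisfies $\aleph_1\le\bb\le2^{\aleph_0}$.

We start by recalling the notion introduced in \cite{KR17}.

\begin{definition}\label{uts}
Let $S$ be a closed subset of a Banach space $X$ and let $x_0\in S$. A bounded set $D$ is a uniform tangent set to $S$ at $x_0$ if for every $\eps>0$ there is $\delta>0$ with the following property: whenever $v\in D$ and $x\in S\cap(x_0+\delta\B)$, there is $\lambda>0$ such that
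$$S\cap\big(x+t(v+\eps\B)\big)\ne\emptyset\quad\mbox{for all } t\in[0,\lambda].$$
\end{definition}

By Theorem 2.3 in \cite{BRV}, the number $\lambda$ may be chosen independently of $v$ and $x$. In particular, $v$ belongs to the Clarke tangent cone $\hat T_S(x_0)$ if and only if $\{v\}$ is a uniform tangent set.

\begin{definition}
A set $D$ generates the cone $C$ if $C$ is the closure of $\cone D=\{tv: t>0,\ v\in D\}$. The space $X$ has property (G) if for every closed $S\subset X$ and every $x_0\in S$ some uniform tangent set to $S$ at $x_0$ generates $\hat T_S(x_0)$.
\end{definition}

Property (G) is invariant under isomorphisms. It passes to closed subspaces, since a closed subset of a subspace has the same uniform tangent sets in the subspace and in the whole space.

\begin{definition}
A scale on a Banach space $Y$ is a sequence $p=(p_n)$ of sublinear functionals with $0\le p_{n+1}\le p_n\le\|\cdot\|$. We put $T_p=\{y\in Y: p_n(y)\to0\}$. A nonempty bounded set $D$ is $p$-uniform if $\sup_Dp_n\to0$. The scale is generated if some $p$-uniform set generates $T_p$. It is full if all $p_n$ are seminorms and $T_p=Y$.
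\end{definition}

The functionals $p_n$ are $1$-Lipschitz, so $T_p$ is a closed convex cone. By taking absolutely convex hulls, we see that a full scale is generated if and only if there is a total $p$-uniform set.

The next two lemmas show that scales describe the problem exactly, up to two extra dimensions. A related description of uniform tangency by moduli is Lemma 3.2 in \cite{EM}.

\begin{lem}\label{scale}
Let $S\subset X$ be closed and $x_0\in S$. There is a scale $p$ on $X$ such that the nonempty uniform tangent sets to $S$ at $x_0$ are exactly the $p$-uniform sets. In particular, $\hat T_S(x_0)=T_p$.
\end{lem}

\begin{proof}
Let $d_S$ be the distance to $S$ and put
$$d_S^\circ(x;v)=\limsup_{z\to x,\ t\downarrow0}\frac{d_S(z+tv)-d_S(z)}{t},\qquad p_n(v)=\sup_{\|x-x_0\|<1/n}d^\circ_S(x;v).$$
Clarke's derivative $d_S^\circ(x;\cdot)$ is sublinear and majorized by the norm \cite[Proposition 2.1.1]{Cl}, and $d_S^\circ(x_0;\cdot)\ge0$. Hence $p$ is a scale.

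If $\sup_Dp_n<\eps$, $v\in D$, $x\in S$ and $\|x-x_0\|\le1/(2n)$, then $d_S(x+tv)<t\eps$ for all small $t>0$. Thus every $p$-uniform set is a uniform tangent set.

Conversely, let $D$ be a uniform tangent set, and let $\delta$ and $\lambda$ correspond to $\eps$. Take $v\in D$, $\|z-x_0\|<\delta/3$ and $t\in(0,\lambda]$. Choose $x\in S$ with $\|z-x\|\le d_S(z)+\min\{t\eps,\delta/3\}$. Then $\|x-x_0\|\le\delta$, whence
$$d_S(z+tv)\le\|z-x\|+d_S(x+tv)\le d_S(z)+2t\eps .$$
So $\sup_Dp_n\le2\eps$ as soon as $1/n\le\delta/3$.
\end{proof}

With a scale $p$ on $Y$ we associate the closed subset
$$S_p=\big(Y\times\R\times\{0\}\big)\cup\big\{(y,r,\sigma/n):\ n\in\N,\ \sigma=\pm1,\ p_n(y)\le\sigma r\big\}$$
of $Y\times\R^2$.

\begin{lem}\label{realize}
Let $p$ be a scale on $Y$.
\begin{enumerate}[(i)]
\item Let $Z$ be a Banach space and let $R\subset S_p\times Z$ be a closed set containing all points $(0,0,\pm1/n,0)$. Then the projection to $Y$ of any nonempty uniform tangent set to $R$ at the origin is $p$-uniform.
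\item If $Y\times\R^2$ has (G), then $p$ is generated.
\end{enumerate}
\end{lem}

\begin{proof}
(i) Let $\delta$ correspond to $\eps$ in Definition \ref{uts}, let $1/n\le\delta$ and $\sigma=\pm1$, and let $(v,a,b,z)$ belong to the uniform tangent set. For every small $t>0$ there is $(v',a',b',z')$ within $\eps$ of this vector such that $(tv',ta',\sigma/n+tb')\in S_p$. The number $\sigma/n$ is isolated among the last coordinates of the points of $S_p$. Hence, for small $t$, we have $b'=0$ and $p_n(v')\le\sigma a'$. It follows that $p_n(v)\le\sigma a+2\eps$. Using both signs, we get $p_n(v)\le2\eps$.

(ii) Let $v\in T_p$ and $p_N(v)\le\eps$. If $(y,r,\sigma/n)\in S_p$ and $n\ge N$, then $(y+tv,r+\sigma t\eps,\sigma/n)\in S_p$ for all $t\ge0$. The layer $Y\times\R\times\{0\}$ is invariant under the translations by $t(v,0,0)$. Therefore $(v,0,0)\in\hat T_{S_p}(0)$.

Now let $D$ be the projection to $Y$ of a uniform tangent set generating $\hat T_{S_p}(0)$. By (i) with $Z=\{0\}$, the set $D$ is $p$-uniform, so $D\subset T_p$. By the preceding paragraph, $\cone D$ is dense in $T_p$.
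\end{proof}

The following criterion uses the rescaling from the proof of Lemma 2.9 in \cite{BRV}.

\begin{lem}\label{dominate}
Let $p$ be a scale. Suppose that for some $g\in\N^\N$ the set
$$U=\{v\in T_p:\ p_{g(k)}(v)\le1/k\mbox{ for all sufficiently large }k\}$$
is dense in $T_p$. Then $p$ is generated.
\end{lem}

\begin{proof}
Let $U_m$ consist of those $v\in U$ for which $\|v\|\le m$ and $p_{g(k)}(v)\le1/k$ for all $k\ge m$. Put $D=\bigcup_m m^{-2}U_m$. Then $D\subset T_p\cap\B$ and $\cone D\supset U$. For $v\in U_m$ we have $p_{g(k)}(m^{-2}v)\le1/k$: by the definition of $U_m$ if $m\le k$, and by $\|m^{-2}v\|\le1/m$ if $m>k$. So $D$ is $p$-uniform.
\end{proof}

We now give two obstructions. The use of slowly decreasing weights is modelled on Amemiya's Fr\'echet space without total bounded sets \cite{Am}. The system built in (ii) is an almost biorthogonal system of the kind studied in \cite{GJMMP}.

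\begin{prop}\label{obstruct}
\begin{enumerate}[(i)]
\item If every full scale on $Y$ is generated, then the range of every bounded operator from $Y$ to a Hilbert space has density less than $\bb$.
\item If every scale on $Y\times\R$ is generated, then $Y$ is isomorphic to a subspace of $\ell_\infty(\Gamma)$ for some set $\Gamma$ with $|\Gamma|<\bb$.
\end{enumerate}
\end{prop}

\begin{proof}
Let $(g_\alpha)_{\alpha<\bb}$ be strictly increasing functions in $\N^\N$ which are not eventually dominated by a single function. Put
$$a_\alpha(n)=1/\min\{k: g_\alpha(k)\ge n\}.$$
Each $a_\alpha$ is a nonincreasing null sequence in $(0,1]$. Moreover,
\begin{equation}\label{weights}
\mbox{if } 0\le\eps_n\to0, \mbox{ then } \inf_n\frac{\eps_n}{a_\alpha(n)}=0\mbox{ for some }\alpha<\bb .
\end{equation}
Indeed, choose $h(k)$ with $\eps_{h(k)}\le k^{-2}$. For some $\alpha$ we have $g_\alpha(k)>h(k)$ for infinitely many $k$, and $a_\alpha(h(k))\ge1/k$ for these $k$.

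(i) Suppose that $\|J\|\le1$ and that $\overline{J(Y)}$ contains an orthonormal family $(e_\alpha)_{\alpha<\bb}$. The functionals $f_\alpha=\langle J\,\cdot\,,e_\alpha\rangle$ are nonzero. By Bessel's inequality, the set $\{\alpha:|f_\alpha(y)|>\eps\}$ is finite for all $y\in Y$ and $\eps>0$. Hence $p_n=\sup_\alpha a_\alpha(n)|f_\alpha|$ defines a full scale. If $D$ is $p$-uniform, then \eqref{weights} with $\eps_n=\sup_Dp_n$ shows that some $f_\alpha$ vanishes on $D$. So $p$ is not generated.

(ii) Suppose that there is no such embedding. We construct $x_\alpha\in Y$ and $f_\alpha\in\B_{Y^*}$ for $\alpha<\bb$ with
\begin{equation}\label{system}
\|x_\alpha\|=4,\qquad f_\alpha(x_\alpha)>1,\qquad |f_\alpha(x_\beta)|\le1\ \mbox{ for }\beta\ne\alpha .
\end{equation}
At step $\alpha$ consider the map $\pi:\B_{Y^*}\to\R^\alpha$ given by $\pi(f)=(f(x_\beta))_{\beta<\alpha}$. Its range has weight less than $\bb$. So there is a set $\Gamma\subset\B_{Y^*}$ with $|\Gamma|<\bb$ which contains the earlier $f_\beta$ and whose image is dense in the range. By compactness, $\pi$ maps the weak$^*$ closure of $\Gamma$ onto the range.

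The evaluation map $Y\to\ell_\infty(\Gamma)$ is not an isomorphic embedding. Thus there is $x_\alpha$ of norm $4$ with $|f(x_\alpha)|\le1$ for all $f\in\Gamma$. Take $f'\in\B_{Y^*}$ with $f'(x_\alpha)=4$, and $f''$ in the weak$^*$ closure of $\Gamma$ with $\pi(f'')=\pi(f')$. Then $f_\alpha=(f'-f'')/2$ vanishes at the earlier $x_\beta$, and $f_\alpha(x_\alpha)\ge3/2$. This proves \eqref{system}.

Define a scale on $Y\times\R$ by
$$p_n(y,t)=\tfrac12\sup_{\alpha<\bb}a_\alpha(n)\max\{f_\alpha(y)-t,0\}.$$
By \eqref{system}, $p_n(x_\beta,1)\le2a_\beta(n)$, so all points $(x_\beta,1)$ belong to $T_p$. By \eqref{weights}, every $p$-uniform set lies in one of the closed half-spaces $\{(y,t):f_\alpha(y)\le t\}$. This half-space misses $(x_\alpha,1)$. So $p$ is not generated.
\end{proof}

\begin{corol}\label{zfc}
Every Banach space of density less than $\bb$ has (G). No Hilbert space of density at least $\bb$ has (G).
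\end{corol}

\begin{proof}
Let $p$ be a scale on a space of density less than $\bb$. For each $v$ in a dense subset of $T_p$ of size less than $\bb$, choose $h_v\in\N^\N$ with $p_{h_v(k)}(v)\le1/k$. Some $g$ eventually dominates all $h_v$, and Lemmas \ref{dominate} and \ref{scale} apply. The second assertion follows from Lemma \ref{realize}(ii) and Proposition \ref{obstruct}(i).
\end{proof}

\section{A characterization of separable spaces}

A Hausdorff space is \emph{Fr\'echet} if every point in the closure of a set is the limit of a sequence from this set. It is an \emph{$\alpha_1$-space} if, given countably many sequences converging to a point, some sequence converging to this point contains all but finitely many terms of each of them. Dow and Stepr\=ans \cite{DS} proved that the following statement is consistent with ZFC:
\begin{center}
(DS)\qquad every countable Fr\'echet $\alpha_1$-space is first countable.
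\end{center}

We use (DS) in a combinatorial form. For a family $\F$ of subsets of a countable set $Q$, put
$$\F^\perp=\{A\subset Q:\ A\cap F\mbox{ is finite for all }F\in\F\}.$$
This ideal is a \emph{P-ideal} if for every sequence $(A_i)$ in it there is $A\in\F^\perp$ such that all sets $A_i\setminus A$ are finite. The next lemma is standard (cf.\ \cite{DS,Ny}), and we include the short proof.

\begin{lem}\label{ideal}
Assume (DS).
\begin{enumerate}[(i)]
\item If $\F^\perp$ is a P-ideal, then there are sets $C_1\subset C_2\subset\dots\subset Q$ such that each member of $\F$ is contained in some $C_n$, and each member of $\F^\perp$ meets every $C_n$ in a finite set.
\item $\bb=\aleph_1$.
\end{enumerate}
\end{lem}

\begin{proof}
(i) The ideal $\mathcal I=\F^{\perp\perp}$ contains the members of $\F$ and the finite sets, and $\mathcal I^\perp=\F^\perp$. Topologize $Q\cup\{\infty\}$ so that the points of $Q$ are isolated and the neighbourhoods of $\infty$ are the complements of the members of $\mathcal I$. An infinite subset of $Q$ converges to $\infty$ if and only if it belongs to $\F^\perp$. So we have an $\alpha_1$-space.

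If $\infty$ is in the closure of $A\subset Q$, then $A\notin\mathcal I$, and hence $A$ contains an infinite member of $\F^\perp$. So the space is Fr\'echet. By (DS), the point $\infty$ has a decreasing countable base of neighbourhoods. We take their complements as the sets $C_n$.

(ii) Let $(A_\alpha,B_\alpha)_{\alpha<\omega_1}$ be a Hausdorff gap in $\N$ (see \cite{Je}). That is, both families increase modulo finite sets, all $A_\alpha\cap B_\beta$ are finite, and there is no $C$ such that all the sets $B_\alpha\setminus C$ and $A_\alpha\cap C$ are finite. Put $\F=\{B_\alpha:\alpha<\omega_1\}$ and suppose that $\bb>\aleph_1$.

Given $E_i\in\F^\perp$, some $g$ eventually dominates all functions $i\mapsto\max((E_i\cap B_\alpha)\cup\{1\})$. Then $\bigcup_i(E_i\setminus[1,g(i)])$ belongs to $\F^\perp$. So $\F^\perp$ is a P-ideal. One of the sets $C_n$ from (i) contains uncountably many $B_\alpha$, and hence it contains every $B_\alpha$ up to a finite set. It meets every $A_\alpha$ in a finite set, a contradiction.
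\end{proof}

The following lemma requires no additional axiom. It is a variant of a theorem of Haydon, Levy and Odell \cite{HLO}, and the proof follows their method.

\begin{lem}\label{blocks}
Suppose that every bounded operator from $Y$ to a Hilbert space has separable range. Then for every bounded sequence $(f_n)$ in $Y^*$ there is a weak$^*$ convergent sequence $(g_n)$ in which $g_n$ is a rational convex combination of the functionals $f_m$, $m\ge n$.
\end{lem}

\begin{proof}
For $y\in Y$ put $\hat y=(f_m(y))_m\in\ell_\infty$. We consider sequences $\nu=(\nu_n)$ of finitely supported probability measures on $\N$ with rational weights, and regard their terms as elements of $\ell_\infty^*$. Write $\nu'\preceq\nu$ if, for each $m$, all but finitely many $\nu'_n$ belong to $\co\{\nu_k:k\ge m\}$.

This relation is reflexive and transitive. If $\nu'\preceq\nu$, $u\in\ell_\infty$ and $(\nu_n(u))$ converges, then $(\nu'_n(u))$ converges to the same limit. Every decreasing sequence $\nu^1\succeq\nu^2\succeq\cdots$ has a lower bound. As its $n$-th term, take a term of $\nu^n$ which lies in $\co\{\nu^i_k:k\ge n\}$ for all $i\le n$.

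Let $\nu^0$ be the sequence of Dirac measures $(\delta_n)$, and suppose that the conclusion fails. Then for every $\nu\preceq\nu^0$ there is $y\in Y$ such that $(\nu_n(\hat y))$ diverges. Otherwise a subsequence of the functionals $\sum_m\nu_n(\{m\})f_m$ would serve as $(g_n)$.

We define a decreasing family $(\nu^\alpha)_{\alpha<\omega_1}$, taking lower bounds at limit ordinals. Given $\nu^\alpha$, choose $y_\alpha\in Y$ and two subsequences $(\lambda_n)$ and $(\rho_n)$ of $\nu^\alpha$ such that $(\lambda_n(\hat y_\alpha))$ and $(\rho_n(\hat y_\alpha))$ converge to limits which differ by $2$. Put $\nu^{\alpha+1}_n=(\lambda_n+\rho_n)/2$. Then $(\nu_n^{\alpha+1}(\hat y_\alpha))$ converges. Consequently $(\nu_n^\alpha(\hat y_\beta))$ converges whenever $\beta<\alpha$, and therefore
$$\nu_n^{\alpha+1}\big(|\hat y_\alpha-\hat y_\beta|\big)\ge\tfrac12\big|(\lambda_n-\rho_n)(\hat y_\alpha-\hat y_\beta)\big|\longrightarrow1\qquad(\beta<\alpha).$$

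The sets $\bigcap_m\overline{\co}^{\,w^*}\{\nu^\alpha_n:n\ge m\}$ are nonempty, weak$^*$ compact and decreasing in $\alpha$. Let $\mu$ belong to all of them. Then $\mu$ is a positive functional of norm one on $\ell_\infty$, and $\mu(|\hat y_\alpha-\hat y_\beta|)\ge1$ for $\beta<\alpha$. Let $H$ be the Hilbert space obtained from $\ell_\infty$ with the semi-inner product $\mu(uv)$. By the Cauchy--Schwarz inequality, $\|\hat y_\alpha-\hat y_\beta\|_H\ge1$. So the bounded operator $y\mapsto\hat y$ from $Y$ to $H$ has nonseparable range, a contradiction.
\end{proof}

We shall need Grothendieck's double limit criterion \cite{Gr}. A bounded set $L\subset\ell_\infty$ is relatively weakly compact if
$$\lim_n\lim_ku_k(m_n)=\lim_k\lim_nu_k(m_n)$$
for all sequences $(u_k)$ in $L$ and $(m_n)$ in $\N$ for which both sides exist. The last step of the next proof adapts an argument of Bourgain and Diestel \cite{BD} on limited sets.

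\begin{thm}\label{linfty}
Assume (DS). If every full scale on $Y$ is generated, then every bounded operator $J:Y\to\ell_\infty$ has separable range.
\end{thm}

\begin{proof}
We may assume that $\|J\|\le1$. Let $N\subset\B_{Y^*}$ be the set of rational convex combinations of the coordinate functionals of $J$. Put $Q=\{(f-g)/2: f,g\in N\}$, a countable subset of $\B_{Y^*}$. Let $\F$ consist of the sets
$$F(y,\eps)=\{w\in Q:|w(y)|>\eps\},\qquad y\in Y,\ \eps>0 .$$
An infinite subset of $Q$ belongs to $\F^\perp$ if and only if its one-to-one enumerations are weak$^*$ null.

\medskip
\emph{Step 1: $\F^\perp$ is a P-ideal.} It is enough to consider infinite sets $A_i\in\F^\perp$, $i\in\N$. Let $(w_{ij})_j$ be a one-to-one enumeration of $A_i$. The formula
$$p_n(y)=\sup_{i\in\N}\ \sup_{j\ge n}\frac{|w_{ij}(y)|}{i}$$
defines a full scale. Let $D_0$ be a total $p$-uniform set. Choose $n_i$ with $\sup_{D_0}p_{n_i}\le i^{-2}$ and put $A=\{w_{ij}: i\in\N,\ j\ge n_i\}$. All sets $A_i\setminus A$ are finite.

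For $y\in D_0$ and $j\ge n_i$ we have $|w_{ij}(y)|\le1/i$. Hence $A\cap F(y,\eps)$ is contained in the union of the finite sets $A_i\cap F(y,\eps)$ with $i<1/\eps$. Since $A$ is bounded, the vectors $y$ for which $A\cap F(y,\eps)$ is finite for every $\eps>0$ form a closed subspace. It contains $D_0$, so it equals $Y$. Thus $A\in\F^\perp$.

\medskip
\emph{Step 2: there is a bounded total set $D\subset Y$ on which every weak$^*$ null sequence from $Q$ converges uniformly.} Let $(C_n)$ be given by Lemma \ref{ideal}(i) and put
$$q_n(y)=\sup\{|w(y)|: w\in(Q\setminus C_n)\cup\{0\}\}.$$
Every $F(y,\eps)$ is contained in some $C_n$, so $q$ is a full scale. Let $D$ be a total $q$-uniform set.

Let $(w_k)$ be a weak$^*$ null sequence in $Q$. Its set of values belongs to $\F^\perp$, and it takes each nonzero value only finitely often. So for each $n$ we have $w_k\in(Q\setminus C_n)\cup\{0\}$ for all large $k$. Hence $\limsup_k\sup_D|w_k|\le\sup_Dq_n$ for every $n$, which proves the claim.

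\medskip
\emph{Step 3: $J(D)$ is relatively weakly compact.} Let $y_k\in D$, let $f_n$ be coordinate functionals of $J$, and suppose that the limits
$$a=\lim_n\lim_kf_n(y_k),\qquad b=\lim_k\lim_nf_n(y_k)$$
exist. By Lemma \ref{ideal}(ii) and Proposition \ref{obstruct}(i), the space $Y$ satisfies the hypothesis of Lemma \ref{blocks}. Let $(g_n)$ be the weak$^*$ convergent sequence which this lemma provides. It lies in $N$, and the two iterated limits of $g_n(y_k)$ are again $a$ and $b$.

Whenever $m_i,n_i\to\infty$, the sequence $(g_{m_i}-g_{n_i})/2$ is weak$^*$ null and lies in $Q$. By Step 2, $(g_n)$ is therefore uniformly Cauchy on $D$. Uniform convergence gives $a=b$, and Grothendieck's criterion applies.

\medskip
A weakly compact subset of $\ell_\infty$ is weakly metrizable, because the coordinates separate its points. Hence it is weakly separable and its closed linear span is separable. Since $D$ is total, $J(Y)$ is separable.
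\end{proof}

We can now prove the main theorem of the paper.

\begin{thm}\label{main}
Assume (DS). A Banach space has (G) if and only if it is separable.
\end{thm}

\begin{proof}
Separable spaces have (G) by Lemma 2.9 in \cite{BRV}. Conversely, let $X$ be an infinite-dimensional space with (G), and let $Y$ be a closed subspace of codimension three. Then $X$ is isomorphic to $Y\times\R^3$. By Lemma \ref{realize}(ii), all scales on $Y\times\R$ and all scales on $Y$ are generated. By Proposition \ref{obstruct}(ii) and Lemma \ref{ideal}(ii), there is an isomorphic embedding $J:Y\to\ell_\infty$. Its range is separable by Theorem \ref{linfty}. Hence $Y$ and $X$ are separable.
\end{proof}

\section{Large spaces with property (G)}

Let us call a compact Hausdorff space $K$ a \emph{Kunen space} if it is uncountable and scattered, and all its finite powers are hereditarily separable. Kunen constructed such a space of cardinality $\aleph_1$ under the continuum hypothesis CH (see \cite{Ne}). Brech and Koszmider \cite{BK} proved that it is consistent that there is one of cardinality $\aleph_2$.

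For a Kunen space $K$, the space $C(K)$ is an Asplund space of density $|K|$, and $C(K)^*=\ell_1(K)$ \cite{Ru}. Since $K$ is separable, $C(K)$ is isometric to a subspace of $\ell_\infty$.

Let $M_0$ be a model of ZFC. We force over it with the finite support iteration of Hechler forcing of length $\omega_1$. Denote by $M_\gamma$, $\gamma<\omega_1$, the intermediate extensions and by $M$ the final one. We use the following standard facts (see \cite{BJ,Je}).
\begin{enumerate}[(F1)]
\item Every family of conditions indexed by $\omega_1$ has an uncountable subfamily of pairwise compatible conditions. In particular, cardinals are preserved.
\item Every countable subset of $M_0$ which belongs to $M$ belongs to some $M_\gamma$, $\gamma<\omega_1$.
\item For every $\gamma<\omega_1$, some $g_\gamma\in\N^\N\cap M$ eventually dominates all members of $\N^\N\cap M_\gamma$.
\end{enumerate}
Thus $\bb=\aleph_1$ in $M$. If CH holds in $M_0$, then it holds in $M$.

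Let $K$ be a Kunen space in $M_0$, and let $\mathcal A$ be its algebra of clopen sets there. In $M$ we give $K$ the topology with base $\mathcal A$. The next lemma is proved by the usual preservation arguments.

\begin{lem}\label{preserve}
In $M$, the space $K$ is a Kunen space.
\end{lem}

\begin{proof}
We use the Cantor--Bendixson ranks computed in $M_0$. A point of least rank in a nonempty set is isolated in this set, so $K$ is scattered. Each nonempty $A\in\mathcal A$ has a largest rank, attained at finitely many points. Given a cover of $A$ by members of $\mathcal A$, finitely many of them cover these points. The rest of $A$ is a member of $\mathcal A$ which is empty or has a smaller largest rank. By induction every $A\in\mathcal A$ is compact, and in particular so is $K$.

A space fails to be hereditarily separable if and only if there are points $z_\alpha$ and basic open sets $O_\alpha\ni z_\alpha$, $\alpha<\omega_1$, with $z_\beta\notin O_\alpha$ for $\beta<\alpha$. Suppose that a condition forces such a sequence in $K^m$, where each $O_\alpha$ is a product of members of $\mathcal A$. For every $\alpha$ choose a stronger condition which decides $z_\alpha$ and $O_\alpha$. By (F1), uncountably many of these conditions are pairwise compatible. The values which they decide form a sequence of the same kind in $M_0$, a contradiction.
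\end{proof}

The principal result of this section is the following.

\begin{thm}\label{kunen}
For every Kunen space $K$ in $M_0$, the Banach space $C(K)$, computed in $M$, has (G) in $M$.
\end{thm}

\begin{proof}
We work in $M$. Let $E$ be the set of $\mathcal A$-simple functions on $K$ with rational values. It is dense in $C(K)$. Both $E$ and the restriction of the norm to $E$ belong to $M_0$. By Lemma \ref{scale}, it suffices to show that an arbitrary scale $p$ on $C(K)$ is generated. Put $d=\dist(\cdot,T_p)$, a continuous sublinear functional.

\medskip
\emph{Step 1: there is $\gamma<\omega_1$ such that $d|_E$ and the sequence $(p_n|_E)_n$ belong to $M_\gamma$.} Any continuous sublinear functional $q$ on $C(K)$ is the support function of a set $\Omega\subset\ell_1(K)$. For $k,m\in\N$ and $c\in\mathbb Q^m$ put
$$Z_{k,c}=\Big\{z\in K^m:\ \dist\Big(\sum_{i=1}^mc_i\delta_{z_i},\Omega\Big)<\frac1k\Big\}.$$
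By Lemma \ref{preserve}, this set has a countable dense subset $Z'_{k,c}$. We claim that
\begin{equation}\label{code}
q(x)=\sup\Big\{\sum_{i=1}^mc_ix(z_i)-\frac{\|x\|}{k}:\ k,m\in\N,\ c\in\mathbb Q^m,\ z\in Z'_{k,c}\Big\}.
\end{equation}
By the continuity of $x$, the supremum does not change if $Z'_{k,c}$ is replaced by $Z_{k,c}$. After this replacement, every term is at most $q(x)$. Also, for every $w\in\Omega$ and every $k$, some term is at least $w(x)-2\|x\|/k$. This proves \eqref{code}.

The triples $(k,c,z)$ in \eqref{code} form a countable subset of $M_0$. Take these sets for $d$ and for all $p_n$, label each triple by the index of its functional, and apply (F2) to the union. In the resulting model $M_\gamma$, formula \eqref{code} computes the required restrictions.

\medskip
\emph{Step 2: the function $g=g_\gamma$ from (F3) satisfies the hypothesis of Lemma \ref{dominate}.} Let $v_0\in T_p$ and $l\in\N$. Choose $y_l\in E$ with $\|y_l-v_0\|<2^{-l}$, so that $d(y_l)<2^{-l}$.

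If $y_j\in E$ and $d(y_j)<2^{-j}$, then the density of $E$ yields $y_{j+1}\in E$ with
$$\|y_{j+1}-y_j\|<2^{-j}\quad\mbox{and}\quad d(y_{j+1})<2^{-j-1}.$$
We always take the first such element in a fixed well-ordering of $E$ from $M_0$. This recursion uses only $y_l$, the norm on $E$ and $d|_E$. Hence the sequence $(y_j)_{j\ge l}$ belongs to $M_\gamma$. It converges to some $v\in T_p$, and
$$\|v-y_j\|\le2^{1-j},\qquad\|v-v_0\|\le3\cdot2^{-l}.$$

Since the $p_n$ are $1$-Lipschitz, $\lim_np_n(y_j)\le d(y_j)<2^{-j}$. Therefore the function
$$h(j)=\min\{n: p_n(y_j)<2^{-j}\},\qquad j\ge l,$$
is well defined. It belongs to $M_\gamma$ by Step 1, so $h(j)\le g(j)$ for all large $j$. For all sufficiently large $j$ we obtain
$$p_{g(j)}(v)\le p_{h(j)}(y_j)+\|v-y_j\|\le3\cdot2^{-j}\le1/j .$$
As $v_0$ and $l$ were arbitrary, such vectors $v$ are dense in $T_p$. By Lemma \ref{dominate}, the scale $p$ is generated.
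\end{proof}

\begin{corol}\label{models}
It is consistent with CH that some Asplund space of density $\aleph_1=\bb$ has (G), while no nonseparable Hilbert space has (G). It is also consistent that $\bb=\aleph_1$ and some Asplund space of density $\aleph_2$ has (G).
\end{corol}

\begin{proof}
Apply Theorem \ref{kunen} and Corollary \ref{zfc}, taking as $M_0$ a model of CH or the model of \cite{BK}, respectively.
\end{proof}

\begin{corol}
Each of the following statements is independent of ZFC:
\begin{enumerate}[(i)]
\item a Banach space has (G) if and only if it is separable;
\item a Banach space has (G) if and only if its density is less than $\bb$;
\item if a Banach space has (G), then so does every Banach space of the same density.
\end{enumerate}
\end{corol}

\begin{proof}
All three hold under (DS), by Theorem \ref{main} and Lemma \ref{ideal}(ii). All three fail in the first model of Corollary \ref{models}.
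\end{proof}

\section{Lagrange multiplier rule}

Let $S\subset X$ be closed and let $\varphi:X\to\R\cup\{+\infty\}$ be lower semicontinuous. Let $\bar x$, with $\varphi(\bar x)<+\infty$, be a solution of the problem
\begin{equation}\label{problem}
\varphi(x)\to\min\quad\mbox{subject to}\quad x\in S .
\end{equation}
A \emph{multiplier} for the sets $D_1\subset X$ and $D_2\subset X\times\R$ is a nonzero pair $(\xi,\eta)\in X^*\times\{0,1\}$ such that
$$\langle\xi,v\rangle\le0\ \mbox{ for all }v\in D_1,\qquad\langle\xi,w\rangle+\eta\tau\ge0\ \mbox{ for all }(w,\tau)\in D_2 .$$
Under a quasisolidity assumption, Theorem 3.4 in \cite{BRV} provides a multiplier when $D_1$ and $D_2$ are uniform tangent sets to $S$ at $\bar x$ and to $\epi\varphi$ at $(\bar x,\varphi(\bar x))$, respectively.

\begin{definition}
The space $X$ has property (L) if the following holds for every problem \eqref{problem} and every solution $\bar x$ as above: if each such pair of uniform tangent sets has a multiplier, then the cones $\hat T_S(\bar x)$ and $\hat T_{\epi\varphi}(\bar x,\varphi(\bar x))$ have a multiplier.
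\end{definition}

Property (L) is invariant under isomorphisms. If $X\times\R$ has (G), then $X$ has (L), because a multiplier for generating sets is a multiplier for the cones. For the opposite direction we need a function which, near the origin, decreases arbitrarily fast along small perturbations of every direction.

\begin{lem}\label{steep}
On every infinite-dimensional Banach space $Y$ there is a continuous function $\psi$ with $\psi(0)=0$ and the following property. For all $v\in Y$, $\tau\in\R$ and $\eps>0$ there is $\delta>0$ such that for each $y\in\delta\B$ one can find $u\in\B$ with
$$\psi\big(y+t(v+\eps u)\big)\le\psi(y)+t\tau\quad\mbox{for all sufficiently small }t>0 .$$
\end{lem}

\begin{proof}
By the Josefson--Nissenzweig theorem \cite[Chapter XII]{Di}, there is a weak$^*$ null sequence $(w_k)_{k\ge3}$ of unit vectors in $Y^*$. Put
$$n_k(y)=|w_k(y)|+\frac{\|y\|}{k},\qquad\theta_k(y)=2^{-k}n_k(y)^{1/k},\qquad\theta=\sup_{k\ge3}\theta_k ,$$
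and $\psi=-\theta$. We have $\|y\|/k\le n_k(y)\le2\|y\|$. So $\theta_k\to0$ uniformly on bounded sets, and $\theta$ is continuous. For $y\ne0$ the supremum is attained at some index $k(y)$. For fixed $k$, the same bounds give $\theta_{k+1}(y)/\theta_k(y)\to\infty$ as $y\to0$. Hence $k(y)\to\infty$ as $y\to0$.

Let $0<\|y\|\le1/2$ and $k=k(y)$. Then $\theta(y)\le2^{-k}\le1/k$. The derivative of $\rho\mapsto2^{-k}\rho^{1/k}$ at $\rho=n_k(y)$ is
$$\Delta(y)=\frac{\theta(y)}{k\,n_k(y)}\ge\frac{\theta(y)^2}{2\|y\|}\ge\frac{(\|y\|/3)^{2/3}}{128\|y\|},$$
where we used $\theta\ge\theta_3$. So $\Delta(y)\to\infty$ as $y\to0$.

Now fix $v$, $\tau$ and $\eps$. Choose $k_0\ge3$ such that $|w_k(v)|+(\|v\|+\eps)/k\le\eps/4$ for $k\ge k_0$. Choose $\delta\le1/2$ such that $k(y)\ge k_0$ and $\Delta(y)>2|\tau|/\eps$ whenever $0<\|y\|\le\delta$. Given $y\in\delta\B$, let $k=k(y)$ if $y\ne0$, and $k=k_0$ if $y=0$. Take $u\in\B$ with $|w_k(u)|\ge3/4$ and $w_k(u)w_k(y)\ge0$. Then
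$$n_k\big(y+t(v+\eps u)\big)\ge n_k(y)+t\eps/2\quad\mbox{for all }t>0,$$
and therefore
$$\theta\big(y+t(v+\eps u)\big)\ge2^{-k}\big(n_k(y)+t\eps/2\big)^{1/k}\ge\theta(y)+t|\tau|$$
for small $t>0$. For $y=0$ the last inequality holds because $\rho^{1/k}$ has infinite slope at zero.
\end{proof}

\begin{lem}\label{nomult}
If some full scale $p$ on $Y$ is not generated, then $Y\times\R^2$ fails (L).
\end{lem}

\begin{proof}
The space $Y$ is infinite-dimensional, by the proof of Corollary \ref{zfc}. Let $\psi$ be given by Lemma \ref{steep}. Put $S=\{0\}\times\R^2$ and
$$\varphi(y,r,s)=\begin{cases}\psi(y)&\mbox{if }(y,r,s)\in S_p,\\ +\infty&\mbox{otherwise.}\end{cases}$$
The function $\varphi$ is lower semicontinuous, $\varphi(0)=0$, and on $S$ it takes only the values $0$ and $+\infty$. So $\bar x=0$ solves \eqref{problem}. Clearly $\hat T_S(0)=S$.

Let $D_1$ and $D_2$ be uniform tangent sets to $S$ and to $\epi\varphi$ at the respective origins. Then $D_1\subset S$, and we may assume that $D_2\ne\emptyset$. By Lemma \ref{realize}(i), the projection of $D_2$ to $Y$ is $p$-uniform. Hence it is not total, and it is annihilated by some nonzero $\xi_0\in Y^*$. The functional $\xi(y,r,s)=\xi_0(y)$, together with $\eta=0$, is a multiplier for $D_1$ and $D_2$.

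Next we show that $(v,0,0,\tau)\in\hat T_{\epi\varphi}(0)$ for all $v\in Y$ and $\tau\in\R$. Given $\eps>0$, take $\delta$ from Lemma \ref{steep}, so small that also $p_n(v)\le\eps$ whenever $1/n\le\delta$. Let $(y,r,s,\rho)\in\epi\varphi$ have norm at most $\delta$, and let $u$ correspond to $y$. If $s=\sigma/n$, then
$$p_n\big(y+t(v+\eps u)\big)\le\sigma r+2t\eps\quad\mbox{for all }t>0.$$
If $s=0$, put $\sigma=1$. In both cases
$$\big(y+t(v+\eps u),\ r+2\sigma t\eps,\ s,\ \rho+t\tau\big)\in\epi\varphi$$
for all small $t>0$. So $\{(v,0,0,\tau)\}$ is a uniform tangent set, as required.

A multiplier $(\xi,\eta)$ for the two Clarke cones would be nonpositive on the subspace $S$ and nonnegative on the subspace $Y\times\{(0,0)\}\times\R$. This forces $\xi=0$ and $\eta=0$, which is impossible.
\end{proof}

We conclude with the counterpart of Theorems \ref{main} and \ref{kunen} for multipliers.

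\begin{thm}\label{multiplier}
\begin{enumerate}[(i)]
\item Assume (DS). Then (L) fails in every Banach space which admits a bounded operator into $\ell_\infty$ with nonseparable range. In particular, a closed subspace of $L^\infty[0,1]$ has (L) if and only if it is separable.
\item It is consistent with CH that some nonseparable closed subspace of $L^\infty[0,1]$ has (L).
\end{enumerate}
\end{thm}

\begin{proof}
Recall that each of the spaces $\ell_\infty$ and $L^\infty[0,1]$ embeds isometrically into the other.

(i) Let $X$ be such a space and let $Y$ be a closed subspace of codimension two. The restriction of the operator to $Y$ still has nonseparable range. By Theorem \ref{linfty}, some full scale on $Y$ is not generated. Since $X$ is isomorphic to $Y\times\R^2$, Lemma \ref{nomult} shows that $X$ fails (L). If instead $X$ is separable, then $X\times\R$ has (G), so $X$ has (L).

(ii) Let $M_0$ satisfy CH and let $K$ be a Kunen space in $M_0$. Adding an isolated point to $K$ gives another Kunen space $K'$, and $C(K')=C(K)\times\R$. By Theorem \ref{kunen}, this space has (G) in $M$. Hence, in $M$, the nonseparable space $C(K)$ has (L), and it embeds isometrically into $L^\infty[0,1]$.
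\end{proof}

Two questions are left open. We do not know whether (DS) implies the failure of (L) in every nonseparable Banach space, nor whether CH alone yields a nonseparable space with (G).

\begin{thebibliography}{99}

\bibitem{Am} I. Amemiya, Some examples of (F) and (DF) spaces, Proc. Japan Acad. 33 (1957), 169--171

\bibitem{Av} A. Avil\'es, Radon--Nikod\'ym compact spaces of low weight and Banach spaces, Studia Math. 166 (2005), 71--82

\bibitem{BJ} T. Bartoszy\'nski, H. Judah, Set Theory: On the Structure of the Real Line, A K Peters (1995)

\bibitem{BKR} M. Bivas, M. Krastanov, N. Ribarska, On strong tangential transversality, arXiv:1810.01814

\bibitem{BRV} M. Bivas, N. Ribarska, M. Valkov, Properties of uniform tangent sets and Lagrange multiplier rule, arXiv:1712.01540

\bibitem{BD} J. Bourgain, J. Diestel, Limited operators and strict cosingularity, Math. Nachr. 119 (1984), 55--58

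\bibitem{BK} C. Brech, P. Koszmider, Thin-very tall compact scattered spaces which are hereditarily separable, Trans. Amer. Math. Soc. 363 (2011), 501--519

\bibitem{Cl} F. H. Clarke, Optimization and Nonsmooth Analysis, Wiley (1983)

\bibitem{Di} J. Diestel, Sequences and Series in Banach Spaces, Springer (1984)

\bibitem{DS} A. Dow, J. Stepr\=ans, Countable Fr\'echet $\alpha_1$-spaces may be first countable, Arch. Math. Logic 32 (1992), 33--50

\bibitem{EM} P. Evgeniev, M. Minkov, The Clarke tangent cone to decomposable sets in Lebesgue spaces, arXiv:2607.03195

\bibitem{GJMMP} A. S. Granero, M. Jim\'enez, A. Montesinos, J. P. Moreno, A. Plichko, On the Kunen--Shelah properties in Banach spaces, Studia Math. 157 (2003), 97--120

\bibitem{Gr} A. Grothendieck, Crit\`eres de compacit\'e dans les espaces fonctionnels g\'en\'eraux, Amer. J. Math. 74 (1952), 168--186

\bibitem{HLO} R. Haydon, M. Levy, E. Odell, On sequences without weak$^*$ convergent convex block subsequences, Proc. Amer. Math. Soc. 100 (1987), 94--98

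\bibitem{Je} T. Jech, Set Theory, third edition, Springer (2003)

\bibitem{KR17} M. I. Krastanov, N. K. Ribarska, Nonseparation of sets and optimality conditions, SIAM J. Control Optim. 55 (2017), 1598--1618

\bibitem{Ne} S. Negrepontis, Banach spaces and topology, in: Handbook of Set-Theoretic Topology, North-Holland (1984), 1045--1142

\bibitem{Ny} P. J. Nyikos, Subsets of ${}^\omega\omega$ and the Fr\'echet--Urysohn and $\alpha_i$-properties, Topology Appl. 48 (1992), 91--116

\bibitem{Ru} W. Rudin, Continuous functions on compact spaces without perfect subsets, Proc. Amer. Math. Soc. 8 (1957), 39--42

\bibitem{To} S. Todorcevic, Partition Problems in Topology, Contemp. Math. 84, Amer. Math. Soc. (1989)

\end{thebibliography}
\end{document}
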